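# Cautious Policy Iteration: Subexponential Bounds in Terms of the Initial Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much does Policy Iteration (PI) gain from a good initial policy? Kalyanakrishnan, Misra, and Gopalan (2016) rank the policies of a Markov Decision Problem (MDP) in a total order, and charge PI one iteration for each policy ranked above the initial one. For their switching rule, every reachable policy can indeed be visited. The subexponential bounds known for Random-Facet depend instead on the number of states whose action can still change, which can be large even when few policies remain.

We give a randomised variant of PI whose complexity is subpolynomial in the number of remaining policies. If an MDP has $n$ states and $k$ actions, and at most $\rho$ policies can be reached by improving the initial policy, the expected number of policy evaluations is $n^{O(1)}\ln k\cdot\exp(O(\sqrt{\ln\rho\,\ln\ln\rho}))$. If no reachable policy has more than $d$ improvable states, it is also at most $n^{O(1)}\ln k\cdot\exp(O(\sqrt{d\ln n}))$, which is polynomial for $d=O(\log n)$. The algorithm needs to know neither $\rho$ nor $d$. Its recursion keeps chosen states *improvable*, where earlier methods keep their actions fixed. The bounds also hold for discounted turn-based stochastic games and for acyclic unique sink orientations of grids.

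## 1 Introduction

A Markov Decision Problem (MDP) (Puterman 1994) describes an agent that repeatedly chooses an action, collects a reward, and moves to a random next state. The planning problem is to compute the behaviour with the largest long-term reward.

Formally, an MDP $M=(S,A,R,T,\gamma)$ has $n\geqslant2$ states $S$ and $k\geqslant2$ actions $A=\{1,\dots,k\}$. Taking action $a$ at state $s$ earns expected reward $R(s,a)$ and leads to $s'$ with probability $T(s,a,s')$. Rewards are discounted by $\gamma\in[0,1)$. A *policy* is a map $\pi:S\to A$. Its value function and action value function are determined by

$$V^\pi(s)=Q^\pi(s,\pi(s)),\qquad Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'\in S}T(s,a,s')V^\pi(s').$$

Computing them is one *policy evaluation*. An *optimal* policy maximises the value of every state at once.

Policy Iteration (PI) (Howard 1960) starts from a policy $\pi_0$, and repeatedly switches one or more states to improving actions. Kalyanakrishnan, Misra, and Gopalan (2016) study both the choice of $\pi_0$ and the choice of switches. Their Guess-and-Max procedure finds a policy with about $k^{n/2}$ policies above it in a total order, after which any variant of PI needs at most that many iterations. Their switching rule, Randomised Simple PI (RSPI), needs at most $(2+\ln(k-1))^n$ expected evaluations from any start.

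These two results do not reinforce each other. The first makes no use of the switching rule, and the second makes no use of the initial policy. The same gap remains with the best known worst-case bound, $\exp(O(\sqrt{n\ln k}))$ (Hansen and Zwick 2015; Zwick 2026). That bound is subpolynomial in the number $k^n$ of all policies. We ask whether PI can be made subpolynomial in the number of policies that are *still in contention*, and we show that it can. One algorithm achieves both of the following bounds, in which $\kappa=\min\{k,3n+1\}$.

1. If at most $\rho$ policies can be reached from $\pi_0$ by policy improvement, the expected number of policy evaluations is
$$n^{O(1)}\ln k\cdot\exp\left(O\big(\sqrt{\ln\rho\,\ln\ln\rho}\big)\right).$$
One may always take $\rho$ to be the rank of $\pi_0$ in the total order, counted from the top.

2. For every MDP, every start, and every $d$, the algorithm reaches either an optimal policy or a policy with more than $d$ improvable states within
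$$n^{O(1)}\ln k\cdot\exp\left(O\big(\sqrt{d\ln(n\kappa/d)}\big)\right)$$
expected evaluations. Thus the number of states in the subexponential bound can be replaced by the number that are improvable at the same time.

For instance, when $k=2$ and $\rho=e^{\sqrt n}$, earlier bounds give $\exp(O(\sqrt n))$ and ours gives $\exp(O(n^{1/4}\sqrt{\ln n}))$. Our bounds are polynomial when $\ln\rho=O(\ln^2n/\ln\ln n)$, and when reachable policies have $O(\log n)$ improvable states. We know of no earlier polynomial bound for PI in either case.

We do not improve the worst case over all initial policies. For $d=n$ we recover the known order of the exponent, with a larger constant.

Section 2 reviews existing bounds and the total order. Section 3 presents and analyses our switching rule. Section 4 makes the dependence on $k$ logarithmic and states the main theorem. Section 5 concludes.

## 2 Existing Bounds and the Initial Policy

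### 2.1 Numerical Methods

An explicitly given MDP can be solved by linear programming. Comin (2026) describes recent algorithms of OpenAI and of Fearnley for linear programs, mean-payoff games, and approximate fixed points of max-norm contractions. These methods work with the numerical data, and our bounds do not compete with them as running times for MDPs. Our subject is PI when it learns only which actions improve each evaluated policy. Bounds of this kind are independent of all numerical parameters.

### 2.2 Random-Facet

The policies form a grid, in which two policies are adjacent if they differ at one state. Directing each edge towards the better policy gives an *acyclic unique sink orientation* (AUSO): there is no directed cycle, and every subgrid has exactly one sink (Szabó and Welzl 2001; Gärtner, Morris, and Rüst 2008).

The best published bounds for finding the sink come from Random-Facet (Kalai 1992; Matoušek, Sharir, and Welzl 1996) and its relatives. The bound is $\exp(O(\sqrt{n\ln k}))$ in general (Zwick 2026), and $e^{\sqrt{(2+o(1))n}}$ for $k=2$ (Hansen and Zwick 2026). We use one result from this literature.

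**Theorem 1** (Gärtner 2002)**.** *On any AUSO of the $p$-dimensional cube, and from any vertex, Random-Facet finds the sink after evaluating at most $e^{2\sqrt p}$ vertices in expectation.*

These analyses benefit from the initial policy by discarding states whose action can never change again. Gärtner and Thomas (2016) use the same parameter for orientations that may have cycles. It gives no gain when many states must change, but only a few can do so at a time.

### 2.3 Policy Iteration

We use the order of Kalyanakrishnan, Misra, and Gopalan (2016), with lexicographic tie-breaking.

**Definition 2** (Total order, improvement)**.** *Let $V(\pi)=\sum_sV^\pi(s)$. Write $\pi_1\gg\pi_2$ if $V(\pi_1)>V(\pi_2)$, or if the sums are equal and $\pi_1$ is lexicographically at least $\pi_2$. Let $\pi[s\leftarrow b]$ be $\pi$ with its action at $s$ changed to $b$. An action $b\neq\pi(s)$ is* improving *for $\pi$ at $s$ if $\pi[s\leftarrow b]\gg\pi$, and the state $s$ is then* improvable.

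The order $\gg$ is reflexive. The words "above", "highest" and "lowest" refer to it.

Let $B^\pi$ be the Bellman operator of $\pi$, a monotone contraction with fixed point $V^\pi$. By iterating it, we see that $B^{\pi'}(V^\pi)\geqslant V^\pi$ implies $V^{\pi'}\geqslant B^{\pi'}(V^\pi)$, and likewise with both inequalities reversed. Hence $b$ is improving exactly when $Q^\pi(s,b)>V^\pi(s)$, or when the two are equal and $b>\pi(s)$. One evaluation therefore identifies all the improving actions.

A *face* is a set of policies $F=\prod_sF_s$, where each $F_s\subseteq A$ is non-empty. It is a *cube* if every $F_s$ has at most two elements. The next two lemmas are standard, and we prove them for completeness.

**Lemma 3.** *If $\pi\in F$ has no improving action in $F_s$ at any state $s$, then $\pi$ is the highest policy of $F$.*

*Proof.* For $\pi'\in F$ we have $B^{\pi'}(V^\pi)\leqslant V^\pi$, so $V^{\pi'}\leqslant V^\pi$. If $V(\pi')=V(\pi)$, the value functions coincide, and $Q^\pi(s,\pi'(s))=V^\pi(s)$ for all $s$. No $\pi'(s)$ is improving, so $\pi'(s)\leqslant\pi(s)$ for all $s$. In either case $\pi\gg\pi'$. □

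The proof also shows that the highest of all policies, denoted $\pi^\star$, is optimal.

**Lemma 4.** *In a cube, exactly one policy is improved by every alternative action that the cube allows. It is the lowest policy of the cube.*

*Proof.* Let $J$ be the set of states with two allowed actions. For $\pi$ in the cube, let $I(\pi)\subseteq J$ contain the states at which the alternative action is improving. Fixing the actions on $U\subseteq J$ splits the cube into $2^{|U|}$ faces. By Lemma 3, $I(\pi)\subseteq U$ if and only if $\pi$ is the highest policy of its face. So exactly $2^{|U|}$ policies have $I(\pi)\subseteq U$, and by induction on $|U|$, exactly one has $I(\pi)=U$. The lowest policy has $I(\pi)=J$. □

An *iteration* of PI switches a non-empty set of states to improving actions. By Lemma 4, the result is strictly higher. Let $\mathbf{Reach}(\pi_0)$ consist of $\pi_0$ and all policies obtainable from it by a sequence of iterations. Its members have values at least those of $\pi_0$ at every state, and they lie at or above $\pi_0$ in the total order.

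Every variant of PI stops within $|\mathbf{Reach}(\pi_0)|-1$ iterations. This bound is exact for RSPI on the following family, in which most states can still change their action. For two actions, RSPI is Simple PI: it switches the improvable state of highest index. The family extends the construction of Melekopoglou and Condon (1994).

**Proposition 5.** *For all $d,q\geqslant1$, there is a two-action MDP with $d(q+2)+1$ states and a policy $\pi_0$ such that $|\mathbf{Reach}(\pi_0)|=(q+1)^d$, and every reachable policy has at most $d$ improvable states. RSPI visits every reachable policy, and switches $dq$ different states.*

*Proof.* There is an absorbing state with reward zero, and there are $d$ corridors with positions $0,\dots,q+1$. At positions $1,\dots,q$, the two actions move one position left or right. The left and right ends of corridor 1 lead to the absorbing state, with rewards 2 and 1 respectively.

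From either end of corridor $j\geqslant2$, the agent draws $i$ uniformly from $\{0,\dots,q\}$ and moves to position $i$ or $i+1$ of corridor $j-1$. The left end leads to the even one of these positions, and the right end to the odd one. Unspecified rewards are zero. The ends and the absorbing state have a second action that copies the first with a lower reward, and is never used.

Consider policies under which the inner positions up to $t_j\in\{0,\dots,q\}$ in corridor $j$ go left, and the others go right. As $\gamma\to1$, the values of positions $0,\dots,t_j$ tend to a common limit $u_j$, and those of the other positions tend to a common limit $v_j$. We have $u_1-v_1=1$. Only the draw $i=t_{j-1}$ distinguishes the two ends of corridor $j$, so

$$u_j-v_j=\frac{(-1)^{t_{j-1}}}{q+1}(u_{j-1}-v_{j-1}).$$

Fix $\gamma$ close enough to 1. At an inner position other than $t_j$ and $t_j+1$, the alternative action has action value $\gamma^2$ times the current, positive, value, so it is not improving. Hence the only improvement in corridor $j$ raises $t_j$ by one if $t_1+\dots+t_{j-1}$ is even, and lowers it by one otherwise, provided $t_j$ stays in range.

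Start with all $t_j=0$, and give later corridors higher indices. RSPI always moves the last corridor that can move, which reverses the direction of all later corridors. This generates the reflected Gray code on $\{0,\dots,q\}^d$. □

The rest of the paper uses no property of MDPs beyond Lemma 3 and the ability to list improving actions. Lemma 3 holds for any topological order of an AUSO of a grid. Its proof also applies to any family of monotone contractions $B^\pi$ whose coordinate $s$ depends on $\pi$ only through $\pi(s)$. This covers discounted turn-based stochastic games, where a policy is evaluated against a best response.

## 3 Cautious PI

RSPI and Random-Facet recurse by forbidding actions. A subproblem then becomes trivial when every state has only one action left. We recurse instead by requiring that a chosen switch *remain improving*. Such a subproblem becomes trivial when no further state is improvable, so the number of nested requirements is at most the number of simultaneously improvable states.

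Throughout this section, all policies lie in a fixed face $F$ with at most $\kappa\geqslant2$ actions per state.

**Definition 6** (Pairs and reserves)**.** *A* pair *$e=(s,\{a,b\})$ consists of a state and two distinct actions in $F_s$. A policy* offers *$e$ if it takes one of these actions at $s$ and the other is improving. A* reserve *$P$ is a set of pairs at distinct states, and $S_P$ is the set of these states. A policy offers $P$ if it offers every pair in $P$.*

Let $\mathbf{Open}(\pi,P)$ be the set of pairs that $\pi$ offers at states outside $S_P$. Let $\mathrm{top}(P)$ be the highest policy that offers $P$, if there is one. We write $P+e$ for $P\cup\{e\}$.

The *$P$-cube through $\pi$* allows the two actions of each pair in $P$, and only the action of $\pi$ at other states. By Lemma 4, each $P$-cube contains exactly one policy that offers $P$, namely its lowest. One may picture an adversary who controls the states in $S_P$. The next lemma is then a saddle point property.

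**Lemma 7.** *If $\pi$ offers $P$ and $\mathbf{Open}(\pi,P)=\varnothing$, then $\pi=\mathrm{top}(P)$.*

*Proof.* Let $\pi'$ offer $P$, and let $\sigma$ agree with $\pi$ on $S_P$ and with $\pi'$ elsewhere. Lemma 3, applied to the subface of $F$ that fixes the actions of $\pi$ on $S_P$, gives $\pi\gg\sigma$. Also, $\sigma$ lies in the $P$-cube through $\pi'$, whose lowest policy is $\pi'$. Hence $\pi\gg\sigma\gg\pi'$. □

Suppose $\pi$ offers $P+e$, where $e=(s,\{\pi(s),b\})$ and $s\notin S_P$. Define $\mathrm{Step}(\pi,P,e)$ to be the *lowest* policy of the $P$-cube through $\pi[s\leftarrow b]$. This is the cautious move that names our algorithm: it makes the switch $e$, together with the least profitable subset of the reserved switches.

**Lemma 8.** *The policy $\mathrm{Step}(\pi,P,e)$ offers $P$, and is obtained from $\pi$ by one iteration of PI. It can be found with at most $e^{2\sqrt{|P|}}$ expected evaluations.*

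*Proof.* It offers $P$ by Lemma 4. It differs from $\pi$ at $s$ and on a subset of $S_P$, and each new action is improving for $\pi$. Finally, direct the edges of the $P$-cube downwards. By Lemma 4 every subcube has a unique sink, so Theorem 1 applies. □

The procedure below acts on a global current policy $\pi$. It has a reserve $P$, which $\pi$ must offer on entry, and a *level* $\ell\geqslant0$. Pairs added to a list at the same time are added in some fixed order.

> Procedure **Cautious**$(P,\ell)$
>
> **While** $\mathbf{Open}(\pi,P)\neq\varnothing$:
> 1. Draw $i$ uniformly from $\{1,\dots,2^\ell\}$. Start a new list with the pairs in $\mathbf{Open}(\pi,P)$.
> 2. **If** the list has fewer than $i$ entries, *scout* as follows.
>    - Run Cautious$(P,\ell-1)$. After every change of $\pi$, append the pairs in $\mathbf{Open}(\pi,P)$ that are not yet listed.
>    - Interrupt that call as soon as the list has at least $i$ entries.
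>    - If the call returns first, **return**.
> 3. Let $e$ be the $i$-th entry. Run Cautious$(P+e,\ell)$.
> 4. $\pi\leftarrow\mathrm{Step}(\pi,P,e)$.

An interruption ends all calls nested in the interrupted one, and leaves $\pi$ as it is. If several interruptions are due together, the outermost takes effect. There is no scouting at level 0. *Cautious PI* is the call Cautious$(\varnothing,\ell^\star)$, where $\ell^\star=\lceil\log_2(n\kappa^2)\rceil$.

Collecting candidate subproblems before choosing one at random is an idea of Kalai (1992) and Gärtner (1995), developed further by Hansen and Zwick (2015; 2026). Representing each of a family of parallel cubes by one vertex resembles the inherited orientations of Szabó and Welzl (2001). The ingredients added here are the use of reserves as subproblems, and an analysis that counts the policies offering them.

**Lemma 9.** *Throughout a call Cautious$(P,\ell)$, the current policy offers $P$. Unless interrupted, the call returns with $\pi=\mathrm{top}(P)$.*

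*Proof.* Use induction on $\ell+n-|P|$. The $i$-th entry is listed at the policy that is current when line 3 begins, so this policy offers $P+e$. By induction, so does the policy at the end of line 3. Line 4 is therefore defined, and its result offers $P$. Each completed pass through the loop strictly raises $\pi$, so the call terminates. Both ways of returning leave $\mathbf{Open}(\pi,P)$ empty, and Lemma 7 applies. □

In particular, Cautious PI is a variant of PI that ends at the highest policy of $F$. Its iterations are the executions of line 4. The next lemma bounds their number by means of any weight that falls, on average, when a pair is reserved.

**Lemma 10.** *Let $X\subseteq F$. Let $W$ be a non-negative function on reserves, with $W(P)\geqslant1$ whenever some policy in $X$ offers $P$. Suppose that for each $\ell$ there is $\eta_\ell\in(0,1]$ such that*

$$2^{-\ell}\sum_{e\in L}W(P+e)\leqslant(1-\eta_\ell)W(P)\tag{1}$$

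*for every reserve $P$ and every set $L$ of at most $2^\ell$ pairs at states outside $S_P$. Put*

$$\alpha_\ell=\min\{3/\eta_\ell,\ 4\cdot2^{\ell/2}\},\qquad C_\ell=\exp\Big(5\sum_{j=0}^{\ell}\alpha_j\Big).$$

*Then Cautious PI makes at most $C_{\ell^\star}W(\varnothing)$ expected iterations until it ends or first reaches a policy outside $X$.*

*Proof.* Run a call Cautious$(P_0,\ell)$ on its own. Let $D$ be the union of the sets $\mathbf{Open}(\pi,P_0)$ over the current policies so far. Count iterations until the call returns, but *stop the count* as soon as $\pi\notin X$ or $|D|\geqslant2^{\ell+1}$. We prove by induction on $\ell$ that

$$\text{the expected count is at most }C_\ell W(P_0).\tag{2}$$

This suffices, since there are fewer than $2^{\ell^\star+1}$ pairs. Set $C_{-1}=1$. Fix $\ell$, and write $h=2^\ell$, $\alpha=\alpha_\ell$ and $\eta=\eta_\ell$.

*A potential.* Consider the given call, or a level-$\ell$ call nested in it, at a moment when the count has not stopped. Let $P\supseteq P_0$ be its reserve. Call a pair $e\in D$ *live* if its state is outside $S_P$, and $\mathrm{top}(P+e)$ exists and satisfies $\mathrm{top}(P+e)\gg\pi$. Define

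$$\psi=2(2h-|D|)+|\{e\in D:e\text{ is live}\}|.$$

This is a positive integer that is at most $4h$. It has two properties.

- **(a)** As $\pi$ rises with $P$ fixed, no pair already in $D$ becomes live. Each pair that joins $D$ lowers $\psi$ by at least one, and so does each pair that ceases to be live.
- **(b)** Replacing $P$ by $P+e$, for $e\in\mathbf{Open}(\pi,P)$, lowers $\psi$ by at least one. Indeed, every pair that is live for $P+e$ is live for $P$, while $e$ is live only for $P$.

We claim that from the start of a pass with reserve $P$ and potential $\psi$, the expected number of counted iterations until that call returns is at most

$$Z(P,\psi)\stackrel{\text{def}}{=}2\alpha C_{\ell-1}W(P)\exp(\alpha\psi/h).$$

Since $\psi\leqslant4h$ and $2\alpha\leqslant\exp(\alpha)$, the claim implies (2). We prove it by induction on $\psi$.

*Scouting.* Imagine continuing the scouting run, regardless of $i$, until it has listed at least $h$ entries, or returns, or the count stops. This imagined run is independent of $i$, and the counted part of the actual scouting run is a prefix of it. By (2) for level $\ell-1$, it makes at most $C_{\ell-1}W(P)$ expected iterations. At level 0 it makes none. Together with line 4, this contributes at most

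$$2C_{\ell-1}W(P)\leqslant Z(P,\psi)/\alpha.\tag{3}$$

Condition on the imagined run. Let $e_1,\dots,e_m$ be its entries, omitting those beyond the $h$-th and those appended at a policy where the count stops. If $i>m$, the call returns or the count stops during scouting, and nothing further is counted.

*The nested call.* If $i\leqslant m$, then by (a) and (b), line 3 starts with potential at most $\psi-1$. By induction and (1), its contribution, averaged over $i$, is at most

$$\frac1h\sum_{i=1}^mZ(P+e_i,\psi-1)\leqslant(1-\eta)\exp(-\alpha/h)\,Z(P,\psi).\tag{4}$$

*Later passes.* Call an entry *old* if it was in $D$ at the start of the pass, and *new* otherwise. Number the new entries $1,2,\dots$ in list order. Separately, number the old entries $1,2,\dots$ in ascending order of $\mathrm{top}(P+e_i)$, breaking ties arbitrarily. Let $g_i$ be the number given to $e_i$. Each positive integer is used at most twice.

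Suppose that $i\leqslant m$ is drawn, and that the count has not stopped after line 4. Then the potential is at most $\psi-g_i$, for the following reasons.

- If $e_i$ is new, at least $g_i$ pairs have joined $D$ during scouting.
- Suppose $e_i$ is old. Every old entry was live at the start of the pass, because a policy on the imagined run offers it together with $P$. By Lemmas 8 and 9, the current policy is now strictly above $\mathrm{top}(P+e_i)$. The old entries numbered $1,\dots,g_i$ are therefore no longer live.

By induction, the later passes contribute at most

$$\frac2h\sum_{g\geqslant1}\exp(-\alpha g/h)\,Z(P,\psi)\leqslant\frac2\alpha Z(P,\psi).\tag{5}$$

Adding (3), (4) and (5) proves the claim, provided that

$$(1-\eta)\exp(-\alpha/h)\leqslant1-3/\alpha.$$

This is immediate if $\alpha=3/\eta$. Otherwise $\alpha=4\sqrt h\geqslant4$, so $\alpha/h=16/\alpha$. The required inequality then follows from $\exp(-16y)\leqslant1-3y$, which holds on $[0,1/4]$ by convexity. □

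To obtain a bound in terms of $\rho$, we weigh a reserve by the number of reachable policies that offer it. The second inequality below shows that a long list of pairs causes a large average drop in this number. It is what keeps $n$ out of the exponent.

**Lemma 11.** *Let $X=\mathbf{Reach}(\pi_0)\cap F$ have at most $\rho$ members, and let $N(P)$ be the number of them that offer $P$. For every set $L$ of at most $h$ pairs at states outside $S_P$,*

$$N(P+e)\leqslant\tfrac12N(P)\ \text{ for each }e\in L,\qquad\sum_{e\in L}N(P+e)\leqslant\sqrt h\,N(P)\log_2\rho.$$

*Proof.* We may assume $N(P)>0$. Restrict each policy in $X$ that offers $P$ to the states outside $S_P$, and let $Y$ be the set of restrictions. By Lemma 4, $|Y|=N(P)$.

Let $e=(s,\{a,b\})$. An *$e$-couple* consists of two members of $Y$ that differ only at $s$, where they take $a$ and $b$. If $\pi\in X$ offers $P+e$, then by Lemma 8 the restrictions of $\pi$ and $\mathrm{Step}(\pi,P,e)$ form an $e$-couple. This couple determines the $(P+e)$-cube through $\pi$, and hence determines $\pi$. So $N(P+e)$ is at most the number of $e$-couples. For fixed $e$ the couples are disjoint, which gives the first inequality.

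An *$s$-line* is a maximal subset of $Y$ whose members agree outside $s$. Each couple lies in a line. A line of size $q$ contains $\binom q2$ couples, at most one for each pair. The number of these that belong to pairs in $L$ is therefore at most

$$\min\Big\{h,\binom q2\Big\}\leqslant\sqrt{h\binom q2}\leqslant\sqrt h\,q\log_2q.$$

Let $y$ be uniform on $Y$, and let $H$ denote entropy in bits. Conditioning does not increase entropy, so the chain rule gives

$$\sum_{s\notin S_P}\ \sum_{s\text{-lines}}q\log_2q=|Y|\sum_{s\notin S_P}H\big(y_s\mid(y_{s'})_{s'\neq s}\big)\leqslant|Y|\,H(y)=|Y|\log_2|Y|.$$

The second inequality follows. □

**Theorem 12** (Cautious PI bound)**.** *Run Cautious PI in $F$ from $\pi_0$.*

1. *If $|\mathbf{Reach}(\pi_0)|\leqslant\rho$, where $\rho\geqslant4$, the expected number of evaluations is at most $(n\kappa)^{O(1)}\exp(O(\sqrt{\ln\rho\,\ln\ln\rho}))$.*
2. *For $1\leqslant d\leqslant n$, the expected number of evaluations until the run ends, or reaches a policy with more than $d$ improvable states, is at most $(n\kappa)^{O(1)}\exp(O(\sqrt{d\ln(n\kappa/d)}))$.*

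*Proof.* (1) Take $X$ and $N$ as in Lemma 11. Put $r=\log_2\rho\geqslant2$ and $\beta=\sqrt{(\log_2r)/r}$, so that $1/r\leqslant\beta\leqslant1$. Let $W(P)=N(P)^\beta$.

Pad the numbers $N(P+e)$, $e\in L$, with zeros to obtain $2^\ell$ terms. By Lemma 11, their mean is at most $2^{-\lambda_\ell}N(P)$, where

$$\lambda_\ell=\max\{1,\ \ell/2-\log_2r\}.$$

Since $x\mapsto x^\beta$ is concave, (1) holds with $\eta_\ell=1-2^{-\beta\lambda_\ell}$. The inequality $1/(1-2^{-x})\leqslant1+2/x$ gives $\alpha_\ell\leqslant3+6/(\beta\lambda_\ell)$.

The levels $\ell<4\log_2r$ contribute $O(\beta^{-1}\log r)$ to $\sum_\ell1/(\beta\lambda_\ell)$. At all other levels, $\lambda_\ell\geqslant\ell/4$. Those with $\ell\leqslant r$ contribute a further $O(\beta^{-1}\log r)$, and those with $\ell>r$ contribute at most 4 each. Thus

$$\ln\big(C_{\ell^\star}W(\varnothing)\big)=O\big(\ell^\star+\beta^{-1}\log r+\beta r\big)=O\big(\ell^\star+\sqrt{r\log r}\big).$$

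The run never leaves $X$, so Lemma 10 bounds all its iterations. Whenever line 4 is executed, the whole $(P+e)$-cube through $\pi$ lies in $X$, and hence $|P|<r$. By Lemma 8, each iteration costs at most $\exp(2\sqrt r)$ expected evaluations, conditional on the past. The bound follows.

(2) Let $X$ consist of the policies in $F$ with at most $d$ improvable states. Put

$$\Lambda=2+\log_2(n\kappa^2/d),\qquad\theta=\max\{1,\sqrt{d/\Lambda}\},\qquad W(P)=\exp\big((d-|P|)/\theta\big).$$

A reserve offered by a policy in $X$ has at most $d$ pairs, so its weight is at least 1. Inequality (1) holds with $\eta_\ell=1-\exp(-1/\theta)\geqslant1/(2\theta)$.

The levels with $2^\ell\leqslant d$ contribute at most $14\sqrt d$ to $\sum_\ell\alpha_\ell$, by a geometric sum. There are at most $\Lambda$ other levels, each contributing at most $6\theta$. Therefore

$$\ln\big(C_{\ell^\star}W(\varnothing)\big)\leqslant70\sqrt d+30\theta\Lambda+d/\theta=O\big(\Lambda+\sqrt{d\Lambda}\big).$$

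We have $\Lambda=O(\ln(n\kappa/d))$, and each counted iteration costs at most $\exp(2\sqrt d)$ expected evaluations. The bound follows. □

## 4 Sampled Cautious PI

Applied to the whole MDP, Theorem 12 has a factor polynomial in $k$, whereas RSPI is polylogarithmic in $k$ for fixed $n$. We remove this drawback with the reweighting technique of Clarkson (1995). We keep separate weights at each state. We also include the current policy in every sample, so that the algorithm remains a variant of PI.

> Algorithm **Sampled Cautious PI**
>
> $\pi\leftarrow\pi_0$. Set $w(s,a)\leftarrow1$ for all $s$ and $a$.
>
> **Repeat**
> 1. At each state $s$, independently draw $3n$ actions, with replacement, with probabilities proportional to $w(s,\cdot)$. Let $F_s$ consist of these actions and $\pi(s)$.
> 2. Run Cautious PI in $F=\prod_sF_s$ from $\pi$, with $\kappa=\min\{k,3n+1\}$.
> 3. Double $w(s,a)$ for every action $a$ that is now improving at $s$.
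>
> **Until** $\pi$ has no improving action.
>
> **Return** $\pi$.

**Lemma 13.** *The expected number of rounds is at most $3n\ln k+2$.*

*Proof.* Consider one round and one state $s$. Condition on the earlier rounds and on the draws at the other states. Imagine $3n+1$ draws $b_1,\dots,b_{3n+1}$ at $s$. Let $\bar\pi$ be the highest policy of the face built from all of them, and let $\pi_u$ be the highest policy when draw $u$ is omitted.

If $b_u$ is improving for $\pi_u$ at $s$, then $\bar\pi$ lies outside the face that omits draw $u$. So $\bar\pi(s)=b_u$, and no other draw equals $b_u$. This can hold for at most one $u$. By symmetry, the last draw improves the policy computed from the first $3n$ with probability at most $1/(3n+1)$. In other words, the fraction $f_s$ of the weight at $s$ that is doubled in line 3 has expectation at most $1/(3n+1)$.

Now consider

$$\Phi=\sum_{s\in S}\ln\sum_{a\in A}w(s,a)-\sum_{s\in S}\ln w(s,\pi^\star(s)).$$

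It is non-negative, and initially equals $n\ln k$. In each round the first sum grows by $\sum_s\ln(1+f_s)$, which is at most $1/3$ in conditional expectation.

If a round ends at $\pi\neq\pi^\star$, apply Lemma 3 to the cube spanned by $\pi$ and $\pi^\star$. It shows that some action $\pi^\star(s)$ is improving, so the second sum grows by at least $\ln2$.

Let $\tau$ be the number of rounds, and let $\tau_t=\min\{\tau,t\}$. Then

$$0\leqslant n\ln k+\tfrac13\mathbb E[\tau_t]-(\mathbb E[\tau_t]-1)\ln2.$$

Rearranging and letting $t\to\infty$ gives the result. □

We can now state our main result.

**Theorem 14** (Main bound)**.** *Sampled Cautious PI returns an optimal policy, and every change of its current policy is an iteration of PI. With $\kappa=\min\{k,3n+1\}$, the following hold for every MDP and every $\pi_0$.*

1. *If $|\mathbf{Reach}(\pi_0)|\leqslant\rho$, where $\rho\geqslant4$, the expected number of policy evaluations is at most*
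$$n^{O(1)}\ln k\cdot\exp\left(O\big(\sqrt{\ln\rho\,\ln\ln\rho}\big)\right).$$
2. *For $1\leqslant d\leqslant n$, the expected number of policy evaluations until the algorithm stops, or reaches a policy with more than $d$ improvable states, is at most*
$$n^{O(1)}\ln k\cdot\exp\left(O\big(\sqrt{d\ln(n\kappa/d)}\big)\right).$$

*All implied constants are absolute. The same bounds hold for discounted turn-based stochastic games and for AUSOs of grids.*

*Proof.* The first sent- ence follows from Lemmas 3, 8, 9 and 13. Every round starts at a policy $\pi\in\mathbf{Reach}(\pi_0)$, for which $\mathbf{Reach}(\pi)\subseteq\mathbf{Reach}(\pi_0)$. Conditional on the earlier rounds and on the sampled face, Theorem 12 therefore bounds the expected cost of the round, with $(n\kappa)^{O(1)}=n^{O(1)}$. Whether a round takes place is determined by the earlier rounds. So the expected total is at most this bound times the expected number of rounds, which Lemma 13 bounds. The extensions were justified at the end of Section 2. □

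Consider the MDPs of Proposition 5 with $d=\Theta(\log n)$. The bounds of Section 2.2 give $\exp(O(\sqrt n))$ evaluations, and RSPI takes $n^{\Theta(\log n)}$ iterations. Theorem 14 gives a polynomial bound, both on these MDPs and on every other MDP whose reachable policies have as few improvable states.

Some polynomial dependence on $n$ is unavoidable, since for $d=1$ every variant of PI takes $n-3$ iterations in Proposition 5. We have not optimised the degree of our polynomial, which is large. Also, on two-action AUSOs one can always take $\rho=2^n$ and $d=n$. Replacing the square root in either bound by a smaller power would therefore improve the order of the exponent for Random-Facet in the worst case.

Finally, the algorithm never compares two non-adjacent policies. The total order, which Guess-and-Max must compute, is needed here only in the analysis.

## 5 Conclusion

We have given a variant of PI whose expected complexity is subpolynomial in the number of policies reachable from its start, up to a factor $n^{O(1)}\ln k$. Up to the same factor, it needs $\exp(O(\sqrt{d\ln n}))$ evaluations when at most $d$ states are improvable at a time. A good initial policy and a randomised switching rule can thus be made to work together.

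Two questions remain. Our iterations evaluate extra policies in order to choose the cautious move, and we do not know whether a rule without this look-ahead, such as Random-Facet itself, has the same guarantee. Nor do we know an initialisation procedure, using only improving actions and comparisons of policies, that makes the reachable set small enough to improve the worst-case bound.
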